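# Log-Concavity of the Equicorrelation Likelihood with Unequal Response Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Gaussian likelihood of an error covariance matrix with one nonnegative correlation and $q$ unrestricted variances. Its maximizer has no closed form, and the negative loglikelihood is not convex. We prove that the profile likelihood and the exact marginal likelihood of the correlation are both log-concave in Fisher's $z$, for every data set and every $q$. The marginal result rests on a new Poincaré inequality for weighted Gaussian measures on the positive orthant. As consequences, the likelihood has exactly one stationary point unless all residual correlations equal one, and simple algorithms converge to it globally. If negative correlation is allowed, uniqueness holds for all positive definite sample covariance matrices if and only if $q\le3$.

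## 1. Introduction

The equicorrelation model gives $q$ responses separate variances and one common correlation. It has been studied since the tests of Lawley (1963) and Aitkin et al. (1968), and it is used for repeated measures under the name heterogeneous compound symmetry (Wolfinger, 1996).

Ham et al. (2024) used this model in place of the sparse error precision matrix of Rothman et al. (2010), in order to fit sparse regressions with strongly associated responses. Their ap.MRGCS procedure fits the covariance by cyclic minimization, with the correlation restricted to $[0,1)$. They describe this subproblem as convex. It is not, so one may ask whether its output depends on the starting value.

Related results give reason for caution. When the variances are known, the equicorrelation likelihood can have three stationary points, even for $q=2$ (Améndola and Zwiernik, 2021). With free variances it is an RCOR model (Højsgaard and Lauritzen, 2008), a class in which uniqueness is not guaranteed (Gehrmann, 2011). Archakov and Hansen (2020) reduced maximum likelihood for block equicorrelation to a nonlinear optimization over the scales. For a *fixed* correlation matrix the optimal scales are unique, by the scaling theorem of Marshall and Olkin (1968); see also Carter (2026). For neighboring models, Zwiernik et al. (2017) proved concavity on a relevant region with high probability in large samples, and Bogdan et al. (2025) proved uniqueness of a penalized estimator when the sample correlations or the penalty are small. We know of no uniqueness theorem for the joint fit of the variances and the common correlation when $q\ge3$.

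We show that convexity appears once the variances are eliminated, by maximization or by integration, and the correlation is put on Fisher's scale. The result needs no lower bound on the sample size, allows $q>n$, and does not assume that the model is correct. We also show that the restriction to nonnegative correlation is exactly what makes it true.

## 2. Problem setup and two likelihoods

Let $Y=XB_*+E$, where the $n$ rows of $E$ are iid $N_q(0,\Sigma_*)$ and $q\ge2$. With $J=1_q1_q^T$, the covariance model is
$$
\Sigma(\eta,\theta)={\rm diag}(\eta)\{(1-\theta)I_q+\theta J\}\,{\rm diag}(\eta),\qquad \eta\in\mathcal O=(0,\infty)^q,\quad\theta\in[0,1).
$$
Given a coefficient matrix $B$, put $S=(Y-XB)^T(Y-XB)/n$. We assume only that $S$ has a positive diagonal. The covariance subproblem minimizes
$$
\mathcal L(\eta,\theta)={\rm tr}\{S\,\Sigma(\eta,\theta)^{-1}\}+\log|\Sigma(\eta,\theta)|.\tag{1}
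$$
This function is not convex, because $c\mapsto\mathcal L(c\eta,\theta)$ is strictly concave for large $c$. A *stationary point* is a point satisfying the first-order conditions. At $\theta=0$, the condition on $\theta$ is $\partial_\theta\mathcal L\ge0$.

Let $C$ be the correlation matrix of $S$, and let $\bar r$ be the average of its off-diagonal entries. Put $G=C/q$, and let $\omega$ be the largest eigenvalue of $G$. Then $\omega\le1$, with equality only if $C$ has rank one. Define
$$
z=\log\frac{1+(q-1)\theta}{1-\theta},\qquad u_j=\frac{S_{jj}^{1/2}}{\eta_j(1-\theta)^{1/2}}.
$$
Thus $z\ge0$ is twice Fisher's transformation of an intraclass correlation. Throughout,
$$
\varepsilon=e^{-z},\qquad\tau=1-\varepsilon,\qquad A=I_q-\tau G\succ0 .
$$
By Appendix A, $\mathcal L$ equals $\sum_j\log S_{jj}$ plus
$$
f(u,z)=u^TAu-2\sum_{j=1}^q\log u_j+z.\tag{2}
$$
For fixed $z$, this is strictly convex in $u$ and has a unique minimizer $u(z)$. We eliminate the scales in two ways:
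$$
\phi_\infty(z)=f(u(z),z),\qquad
\phi_m(z)=-\frac2m\log\int_{\mathcal O}e^{-mf(u,z)/2}\prod_j\frac{du_j}{u_j},\quad 1\le m<\infty.\tag{3}
$$

The first function is the profile negative loglikelihood. The second is the marginal negative loglikelihood. Indeed, for least squares residuals and $m=n-{\rm rank}(X)$, the density of the normalized residual columns is proportional to $\exp\{-m\phi_m(z)/2\}$ (Appendix A). This density involves neither $B_*$ nor $\eta$, which is useful when there are many scales and few observations.

For finite $m$, let $\mu$ be the probability measure on $\mathcal O$ with density proportional to
$$
\prod_{j=1}^q x_j^{m-1}\,\exp(-x^TAx/2).\tag{4}
$$
Set $T_m(z)=\mathbb E_\mu(x^TGx)/m$ and $T_\infty(z)=u(z)^TGu(z)$. Differentiating (3) gives
$$
\phi_m'=1-\varepsilon T_m,\qquad \phi_m''=\varepsilon(T_m-T_m'),\qquad m\in[1,\infty].\tag{5}
$$

## 3. Finite-sample properties

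The following theorem is our main result.

**Theorem 1.** *Let $C$ be any correlation matrix and let $m\in[1,\infty]$. For every $z\ge0$,*
$$
0\le T_m'(z)\le\omega\,T_m(z),\qquad\text{and hence}\qquad\phi_m''(z)\ge(1-\omega)e^{-z}T_m(z)\ge0.\tag{6}
$$
*If $C\neq J$, then $\phi_m$ has exactly one stationary point $\hat z_m$ on $[0,\infty)$. This point is the global minimizer, and $\hat z_m=0$ if and only if $\bar r\le0$.*

The case $m=\infty$ has an elementary proof. For finite $m$ we use the next theorem.

**Theorem 2.** *Let $C$ be any correlation matrix, $\tau\in[0,1)$ and $m\in[1,\infty)$. If $g$ is smooth, and $g$ and $\nabla g$ grow at most polynomially, then the measure (4) satisfies*
$$
{\rm var}_\mu(g)\le\frac{1}{2(1-\tau)}\,\mathbb E_\mu\|\nabla g\|^2.\tag{7}
$$

The factor $1/2$ cannot be improved, since equality holds for $\tau=0$ and $g=\|x\|^2$.

**Remark 1.** The inequality of Brascamp and Lieb (1976), applied with $A\succeq(1-\tau)I_q$, gives (7) without the factor $1/2$. That is too weak for Theorem 1. Deducing log-concavity under dilations from such a factor is the method of Cordero-Erausquin et al. (2004), who obtained the factor from central symmetry. No such symmetry is available here. The product case $\tau=0$ follows from the classical Laguerre spectrum; see Lam et al. (2026). The new case is $\tau>0$, where the coordinates interact with arbitrary signs.

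**Corollary 1.**

1. *If $C\ne J$, then $\mathcal L$ has exactly one stationary point, its global minimizer. If $C=J$, then $\mathcal L$ is unbounded below.*
2. *All profile and marginal likelihood ratio confidence sets for $\theta$ are intervals.*
3. *Suppose that independent groups, each with $q$ responses and its own variances, share $\theta$. If no group has $C=J$, then the pooled profile and marginal likelihoods each have exactly one stationary point.*

For least squares residuals, $C\neq J$ almost surely as soon as $n\ge{\rm rank}(X)+2$, however large $q$ is.

The case $m=1$ gives a shape property of equicorrelated orthant probabilities, whose size was studied by Pinasco et al. (2020).

**Corollary 2.** *Let $V\sim N_q(0,(1-\theta)I_q+\theta J)$ and $\sigma\in\{-1,1\}^q$. Then $P(\sigma_jV_j>0\text{ for all }j)$ is a log-concave function of $z\ge0$.*

## 4. Computational algorithms

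Ham et al. (2024) minimize (1) over $\eta_1,\ldots,\eta_q,\theta$ in turn. Theorem 1 suggests holding $u$ fixed, rather than $\eta$, when the correlation is updated. This update has a closed form.

> **Algorithm 1.** Set $k=0$ and $z^{(0)}=0$.
>
> **Step 1:** Compute $u=u(z^{(k)})$ by minimizing the strictly convex function (2).
>
> **Step 2:** Set $z^{(k+1)}=\log\max\{1,u^TGu\}$.
>
> **Step 3:** If $z^{(k+1)}-z^{(k)}$ is below the tolerance, return $\theta=(e^z-1)/(e^z+q-1)$ at $z=z^{(k)}$ and $\eta_j=S_{jj}^{1/2}/\{u_j(1-\theta)^{1/2}\}$. Otherwise increase $k$ and go to Step 1.

Replacing $u^TGu$ by $T_m(z^{(k)})$ gives the corresponding iteration for the marginal likelihood.

**Theorem 3.** *Suppose that $C\ne J$.*

1. *Cyclic exact minimization of $\mathcal L$ over $\eta_1,\ldots,\eta_q,\theta$ converges to the global minimizer from every starting value.*
2. *For $m\in[1,\infty]$, the iterates $z^{(k+1)}=\log\max\{1,T_m(z^{(k)})\}$, started at zero, increase to $\hat z_m$. They satisfy*
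$$
\hat z_m-z^{(k)}\le\omega^k\hat z_m,\qquad(1-\omega)(\hat z_m-z^{(k)})\le z^{(k+1)}-z^{(k)}.
$$

When $\omega<1$, the last inequality turns the stopping rule into an error certificate.

**Remark 2.** The choice of coordinates matters most for strongly associated responses. Suppose that $S=\Sigma(\eta,\theta)$ with $\theta>0$. Exact alternation between $\eta$ and $\theta$ has local convergence factor $(q-1)\theta^2/\{1+(q-1)\theta^2\}$, while Algorithm 1 has factor $1/q$ (Appendix D). For $q=80$ and $\theta=0.95$, these are $0.986$ and $0.0125$.

## 5. Extension to negative equicorrelation

The matrix $\Sigma(\eta,\theta)$ is positive definite for all $-1/(q-1)<\theta<1$, which corresponds to $z\in\mathbb R$. Formulas (2)–(5) remain valid on this larger parameter space. The next theorem shows that zero is the exact threshold for convexity, and determines when uniqueness survives.

**Theorem 4.** *Allow $-1/(q-1)<\theta<1$.*

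1. *For every $q\ge3$ and $z_0<0$, there is a positive definite $C$ with $\phi_\infty''(z_0)<0$. For this $C$ and all large $m$, $\phi_m$ is not convex on $[z_0,\infty)$.*
2. *If $q\le3$, then $\mathcal L$ has exactly one stationary point for every positive definite $S$.*
3. *If $q\ge4$, there is a nonempty open set of positive definite $S$ on which $\mathcal L$ has at least two local minimizers. On this set $\bar r>0$, but every global minimizer has $\theta<0$.*

In part 3, $\bar r$ can be arbitrarily close to $1-4/q$. With 80 responses, the unrestricted maximum likelihood estimate can therefore be negative although the average sample correlation is about $0.95$.

## 6. Conclusion

For nonnegative correlation, the profile and marginal likelihoods of the equicorrelation model are log-concave in Fisher's $z$. The covariance step of ap.MRGCS thus has a unique solution whenever $C\neq J$, and it needs no multiple starts. Fits that allow negative correlation have no such guarantee once $q\ge4$. These results concern a given residual matrix. We do not claim uniqueness for the lasso-penalized problem in which $B$ and the covariance vary jointly.

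## Appendix A. Derivation of (2) and the marginal likelihood

Let $D={\rm diag}(\eta)(1-\theta)^{1/2}$. Since $\tau=q\theta/\{1+(q-1)\theta\}$,
$$
\Sigma^{-1}=D^{-1}(I_q-\tau J/q)D^{-1},\qquad\log|\Sigma|=2\log|D|+z.
$$
Substitution in (1) gives (2).

Let the $m$ columns of $Q$ be an orthonormal basis of the orthogonal complement of the column space of $X$. The rows of $Q^TY$ are iid $N_q(0,\Sigma)$. Write its $j$th column as $\rho_jv_j$ with $\rho_j>0$ and $\|v_j\|=1$, so that $C_{jk}=v_j^Tv_k$. Use polar coordinates in each column and substitute $x_j=\rho_j/D_{jj}$. The density of $(v_1,\ldots,v_q)$ with respect to surface measure is then
$$
(2\pi)^{-mq/2}e^{-mz/2}\int_{\mathcal O}\prod_jx_j^{m-1}e^{-x^TAx/2}\,dx.\tag{8}
$$
Setting $x=m^{1/2}u$ shows that (8) is a constant multiple of $\exp\{-m\phi_m(z)/2\}$. For $m=1$ the $v_j$ are signs, and (8) is an orthant probability.

## Appendix B. Proof of Theorem 2

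We compare the Langevin diffusion for a general $C$ with the diffusion for $C=J$, and then find the decay rate of the latter. Inequalities and absolute values of vectors are coordinatewise.

Fix $\delta>0$, and let $\mu_\delta$ be the probability measure obtained by multiplying (4) by $\prod_je^{-\delta/x_j}$. Put
$$
a(s)=\frac{m-1}{s}+\frac{\delta}{s^2},\qquad b_C(x)_j=a(x_j)-x_j+\frac\tau q(Cx)_j .
$$
Then $b_C$ is the gradient of the log density of $\mu_\delta$. The *$C$-diffusion* is
$$
dx_t=b_C(x_t)\,dt+\sqrt2\,dW_t ,
$$
with generator $L=\Delta+b_C\cdot\nabla$. We have
$$
L\|x\|^2=2qm+2\delta\sum_jx_j^{-1}-2x^TAx,\tag{9}
$$
and $Lx_j^{-1}\le2x_j^{-3}-\delta x_j^{-4}+\|x\|x_j^{-2}$. Hence $\Lambda=1+\|x\|^2+\sum_jx_j^{-1}$ satisfies $L\Lambda\le K\Lambda$ for some $K$. Stopping at the exits from the sublevel sets of $\Lambda$ shows that the strong solution stays in $\mathcal O$ for all time, with $\mathbb E\Lambda(x_t)\le e^{Kt}\Lambda(x_0)$.

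We use a standard fact about nonexploding gradient diffusions (Bakry et al., 2014). The transition semigroup $P_t$ is a strongly continuous semigroup of self-adjoint contractions on $L^2(\mu_\delta)$, and its generator extends $L$ on $C_c^\infty(\mathcal O)$.

The first lemma is the usual comparison principle for cooperative systems. A matrix is *cooperative* if its off-diagonal entries are nonnegative.

**Lemma 1.** *Let $d_t$ be a continuous vector path of locally finite variation with $d_0\le0$. Let $M_t$ be cooperative and locally bounded. If $\mathrm d\,d_{t,j}\le(M_td_t)_j\,\mathrm dt$ on $\{t:d_{t,j}>0\}$ for every $j$, then $d_t\le0$ for all $t$.*

*Proof.* On a bounded time interval, $p_t=\sum_j(d_{t,j})_+$ satisfies $p_t\le K\int_0^tp_s\,ds$ for some $K$. Gronwall's inequality gives $p_t=0$. ∎

Fix $\beta>0$. Let $y_t$ and $\tilde y_t$ be $J$-diffusions started at $2\beta1_q$ and $\beta1_q$, driven by the same Brownian motion.

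**Lemma 2.** *Let $x_t$ and $\tilde x_t$ be $C$-diffusions started in $(0,\beta]^q$ and driven by that same Brownian motion. Then $\tilde y_t\le y_t$ and*
$$
\sum_j|x_{t,j}^2-\tilde x_{t,j}^2|\le\|y_t\|^2-\|\tilde y_t\|^2 .
$$

*Proof.* On $\mathcal O$ we have $b_C\le b_J$, and the Jacobian of $b_J$ is cooperative. The noise cancels in differences, so Lemma 1 gives $x_t\le y_t$ and $\tilde x_t\le\tilde y_t$.

Write $a(s)-a(\tilde s)=-c(s,\tilde s)(s-\tilde s)$, where
$$
c(s,\tilde s)=\frac{m-1}{s\tilde s}+\frac{\delta}{s^2\tilde s}+\frac{\delta}{s\tilde s^2}
$$
decreases in each argument. Thus $c(x_j,\tilde x_j)\ge c(y_j,\tilde y_j)$. Since $|C_{jk}|\le1$, for almost every $t$,
$$
\frac{d}{dt}|x_j-\tilde x_j|\le-\{1+c(y_j,\tilde y_j)\}|x_j-\tilde x_j|+\frac\tau q\sum_k|x_k-\tilde x_k| .
$$
The vector $y-\tilde y$ satisfies the same linear system with equality. Lemma 1, applied to $|x-\tilde x|-(y-\tilde y)$, gives $|x_t-\tilde x_t|\le y_t-\tilde y_t$. Multiply coordinatewise by $x_t+\tilde x_t\le y_t+\tilde y_t$ and sum. ∎

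Let $R(y)=\|y\|^2-y^TJy/q=q^{-1}\sum_{j<k}(y_j-y_k)^2$. The next lemma says that the process started higher is also more dispersed. Rotating a pair of coordinates to exploit convexity of the single-site drift is an idea from proofs of the GHS inequality (Ellis et al., 1976).

**Lemma 3.** *For all $t\ge0$, $\mathbb ER(y_t)\ge\mathbb ER(\tilde y_t)$.*

*Proof.* Put $s=(y_1+y_2)/\sqrt2$, $r=|y_1-y_2|/\sqrt2$ and $y_\pm=(s\pm r)/\sqrt2$. By Tanaka's formula and Lévy's characterization, $Z=(s,r,y_3,\ldots,y_q)$ satisfies
$$
dZ_t=F(Z_t)\,dt+\sqrt2\,d\bar W_t+e_2\,d\ell_t .
$$
Here $\bar W$ is a standard Brownian motion, $e_2$ is the second unit vector, and $\ell$ is continuous and nondecreasing and increases only when $r=0$. With $\bar y=(\sqrt2s+\sum_{k\ge3}y_k)/q$, the drift is
$$
F_1=\frac{a(y_+)+a(y_-)}{\sqrt2}-s+\sqrt2\,\tau\bar y,\qquad F_2=\frac{a(y_+)-a(y_-)}{\sqrt2}-r,
$$
and $F_k=a(y_k)-y_k+\tau\bar y$ for $k\ge3$. Since $a$ is convex,
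$$
\partial_rF_1=\partial_sF_2=\{a'(y_+)-a'(y_-)\}/2\ge0 .
$$
The other off-diagonal derivatives are also nonnegative. So the Jacobian of $F$ is cooperative on the convex set $\{0\le r<s,\ y_3,\ldots,y_q>0\}$.

Define $\tilde Z$ and $\tilde\ell$ from $\tilde y$ in the same way. The driving paths of $Z$ and $\tilde Z$ both have Wiener law. Taking the two systems conditionally independent given that path, we realize them on one probability space with the same $\bar W$. This leaves their separate laws unchanged.

Now $\tilde Z-Z$ has locally finite variation and is initially nonpositive. On $\{\tilde r>r\}$ we have $d\tilde\ell=0$, so the reflection terms contribute $-d\ell\le0$. Lemma 1 gives $\tilde r_t\le r_t$. Hence $\mathbb E(\tilde y_{t,1}-\tilde y_{t,2})^2\le\mathbb E(y_{t,1}-y_{t,2})^2$. Both processes have exchangeable coordinates, which proves the lemma. ∎

**Proof of Theorem 2.** For $C=J$ we have $y^TAy=\varepsilon\|y\|^2+\tau R(y)$. Put $h(t)=\mathbb E\|y_t\|^2-\mathbb E\|\tilde y_t\|^2$. The moment bound on $\Lambda$ justifies taking expectations in Itô's formula. By (9), for almost every $t$,
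$$
h'(t)=2\delta\sum_j\mathbb E(y_{t,j}^{-1}-\tilde y_{t,j}^{-1})-2\varepsilon h(t)-2\tau\,\mathbb E\{R(y_t)-R(\tilde y_t)\}.
$$
The first and last terms are nonpositive by Lemmas 2 and 3. Therefore $h(t)\le3q\beta^2e^{-2\varepsilon t}$.

Let $g\in C_c^\infty(\mathcal O)$ have mean zero under $\mu_\delta$, and choose $\beta$ so that $(0,\beta]^q$ contains its support. Then $g$ is a Lipschitz function of $(x_1^2,\ldots,x_q^2)$. By Lemma 2, for some $K_g$,
$$
|P_tg(x)-P_tg(\tilde x)|\le K_ge^{-2\varepsilon t}\qquad\text{for all }x,\tilde x\in(0,\beta]^q .
$$
Because $g$ has mean zero,
$$
\langle g,P_tg\rangle=\int g(x)\{P_tg(x)-P_tg(\tilde x)\}\,d\mu_\delta(x)=O(e^{-2\varepsilon t}).
$$
By the spectral theorem, the spectral measure of $g$ for $-L$ has no mass in $[0,2\varepsilon)$. Such functions $g$ are dense among the mean-zero functions of $L^2(\mu_\delta)$, so the spectral gap is at least $2\varepsilon$. For every $g\in C_c^\infty(\mathcal O)$, it follows that
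$$
2\varepsilon\,{\rm var}_{\mu_\delta}(g)\le\langle g,-Lg\rangle=\mathbb E_{\mu_\delta}\|\nabla g\|^2.
$$

The $\mu_\delta$-mass outside $[1/k,k]^q$ decays faster than any power of $k$. Smooth cutoffs therefore extend this inequality to the functions in the theorem. Letting $\delta\downarrow0$ gives (7) by dominated convergence. ∎

## Appendix C. Proof of Theorem 1 and its corollaries

**Lemma 4.** *Write $u=u(z)$, $U={\rm diag}(u)$ and $v=Gu$. For all real $z$,*
$$
u_j^2=1+\tau u_jv_j,\qquad T_\infty'=2\varepsilon\,v^T(A+U^{-2})^{-1}v.\tag{10}
$$
*If $z\ge0$, then $u_j^2\le1/\varepsilon$ for every $j$.*

*Proof.* The first-order condition is $(Au)_j=1/u_j$, which is the first identity. Differentiating it gives $(A+U^{-2})u'=\varepsilon v$, and the second identity follows from $T_\infty'=2v^Tu'$.

Since $G\preceq I_q$, we have $q=u^TAu\ge\varepsilon T_\infty$. The Cauchy–Schwarz inequality gives $v_j^2\le G_{jj}T_\infty\le1/\varepsilon$. If $z\ge0$, then $\tau\ge0$, so $t=\varepsilon^{1/2}u_j$ satisfies $t^2\le\varepsilon+(1-\varepsilon)t$. This is $(t-1)(t+\varepsilon)\le0$, and hence $t\le1$. ∎

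**Proof of Theorem 1.** Let $z\ge0$, so that $A\succeq\varepsilon I_q$. For $m=\infty$, Lemma 4 gives $A+U^{-2}\succeq2\varepsilon I_q$, and thus
$$
0\le T_\infty'\le\|Gu\|^2\le\omega T_\infty .
$$
For finite $m$, differentiation under the integral and Theorem 2 give
$$
0\le T_m'=\frac{\varepsilon}{2m}{\rm var}_\mu(x^TGx)\le\frac1m\mathbb E_\mu\|Gx\|^2\le\omega T_m .
$$
With (5), this proves (6).

Suppose that $C\ne J$. For nonzero $u\ge0$,
$$
u^TGu\le(1_q^Tu)^2/q\le\|u\|^2 ,
$$
and equality throughout would force $u\propto1_q$ and $C=J$. By compactness there is $c>0$ such that
$$
f(u,z)\ge c\|u\|^2-2\sum_j\log u_j+z\qquad\text{for all }u\in\mathcal O,\ z\in\mathbb R.\tag{11}
$$
Therefore $\phi_m(z)\to\infty$ as $z\to\infty$, and a minimizer on $[0,\infty)$ exists.

The function $\phi_m$ is real analytic. For finite $m$ this follows from (8), and for $m=\infty$ from the implicit function theorem. A nonconstant analytic convex function is constant on no interval, so the minimizer is unique. By convexity it is the only stationary point.

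Finally, $A=I_q$ at $z=0$, so $\phi_m'(0)=-(q-1)c_m\bar r$, where $c_\infty=1$ and $c_m=(\mathbb E\chi_m)^2/m>0$. This gives the last assertion. ∎

**Proof of the corollaries.** The map $(\eta,\theta)\mapsto(u,z)$ is a diffeomorphism that preserves the boundary. Stationary points of $\mathcal L$ thus correspond to pairs $(u(z),z)$ with $z$ stationary for $\phi_\infty$. If $C=J$, then $u(z)=e^{z/2}1_q$ and $\phi_\infty(z)=q-(q-1)z$. This proves part 1 of Corollary 1.

Part 2 holds because sublevel sets of convex functions are intervals. In part 3, the pooled criterion is a positive combination of analytic convex functions that tend to infinity. Corollary 2 is Theorem 1 with $m=1$ and $C=\sigma\sigma^T$, by (8). ∎

## Appendix D. Proof of Theorem 3

*Part 1.* By (11), $\mathcal L$ has compact sublevel sets. Take any limit point $w^0$ of the iterates at the start of a cycle. Pass to a subsequence along which the results of the $q+1$ updates in that cycle converge to $w^1,\ldots,w^{q+1}$.

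All these points have the same objective value. By continuity, $w^j$ minimizes $\mathcal L$ along the $j$th coordinate line through $w^{j-1}$. For $j\le q$ that minimizer is unique, because $\mathcal L$ is strictly convex in $1/\eta_j$. Hence $w^0=\cdots=w^q$, and $w^0$ is minimal along every coordinate line. It is therefore stationary, and Corollary 1 identifies it as the global minimizer.

*Part 2.* By (6), the map $z\mapsto\log\max\{1,T_m(z)\}$ is nondecreasing and $\omega$-Lipschitz on $[0,\infty)$. By (5), its fixed points are the stationary points of $\phi_m$, so $\hat z_m$ is the only one. The iterates from zero thus increase to $\hat z_m$, and
$$
\hat z_m-z^{(k+1)}\le\omega(\hat z_m-z^{(k)}).
$$
Both stated bounds follow. ∎

*Calculation for Remark 2.* By rescaling, take all scales equal. Exact block updates then keep them equal. Let $\alpha=\eta_1^2(1-\theta)$ and $\gamma=\eta_1^2\{1+(q-1)\theta\}$. The Hessian at the solution is $(q-1)(d\log\alpha)^2+(d\log\gamma)^2$, and the local factor of an alternation is the squared cosine between its two directions in this metric.

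The scale direction is $(1,1)$. The correlation direction is $(-1-(q-1)\theta,\ (q-1)(1-\theta))$ at fixed $\eta$, and $(0,1)$ at fixed $u$. These give the two stated factors.

## Appendix E. Proof of Theorem 4

**Lemma 5.** *Let $C=\sigma\sigma^T$, where $\sigma=(1,\ldots,1,-1)^T$ and $q\ge3$. With $d=q-2$ and $t=\tanh(z/2)$,*
$$
\phi_\infty'(z)=1-\frac{qd^2(1-t^2)}{q^2-d^2t^2}.
$$
*In particular, $\phi_\infty''(z)<0$ for $z<0$, and $\phi_\infty'(z)\to1$ as $z\to\pm\infty$.*

*Proof.* Put $u_j=e^{\sigma_jh}$, so that $\sigma^Tu=d\cosh h+q\sinh h$. The first equation in (10) reduces to $2q\sinh h=\tau\sigma^Tu$, which is solved by $\tanh h=dt/q$. Then
$$
q\varepsilon T_\infty=(\sigma^Tu)(\sigma^Tu-2q\sinh h)=d^2\cosh^2h-q^2\sinh^2h.
$$
Now use (5). The resulting expression has a positive derivative in $t^2$, because $0<d<q$. ∎

**Lemma 6.** *If $q=3$, $z<0$ and $\phi_\infty'(z)=0$, then $\phi_\infty''(z)>0$.*

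*Proof.* Write $T=T_\infty(z)=e^z\in(0,1)$, so that $\tau=(T-1)/T$. Define
$$
w=Uv/T,\qquad e=w-1_3/3,\qquad M=UCU,\qquad H=I_3+UAU.
$$
Then $e\perp1_3$ and $H1_3=2\cdot1_3$. By (5) and (10),
$$
\phi_\infty''=1-2w^TH^{-1}w=2\left(\tfrac13-e^TH^{-1}e\right).
$$
It suffices to show that $x^THx>3(e^Tx)^2$ for nonzero $x\perp1_3$. If $e\neq0$, we can then take $x=H^{-1}e$.

We have $M_{jj}=1+(T-1)w_j$ and $M1_3=3Tw$. These equations determine the off-diagonal entries:
$$
M_{jk}=(T-1)/3-(1+2T)e_l,\qquad\{j,k,l\}=\{1,2,3\}.
$$
On the plane $x\perp1_3$ we have $2x_jx_k=2x_l^2-\|x\|^2$. Substitution gives
$$
x^TMx=\|x\|^2-3(1+T)\sum_je_jx_j^2,\qquad x^THx=c_1\|x\|^2+c_2\,x^TMx,
$$
where
$$
c_1=\frac{4+7T+T^2}{3(1+T)},\qquad c_2=\frac{(1-T)(1+2T)}{3T(1+T)}>0 .
$$

On this plane, the form $\sum_je_jx_j^2$ has trace zero and squared Frobenius norm $\|e\|^2/3$. Its eigenvalues are thus $\pm\|e\|/\sqrt6$. Since $M\succeq0$, we obtain $\|e\|^2\le2/\{3(1+T)^2\}$. The Cauchy–Schwarz inequality for $M$, applied to $x$ and $1_3$, also gives $x^TMx\ge3T(e^Tx)^2$.

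Finally, $1-c_2T=2(1+T+T^2)/\{3(1+T)\}>0$. Hence
$$
x^THx-3(e^Tx)^2\ge\{c_1-3(1-c_2T)\|e\|^2\}\|x\|^2\ge\left\{c_1-\frac{4}{3(1+T)}\right\}\|x\|^2>0 .\qquad∎
$$

**Proof of Theorem 4.** By the implicit function theorem, $\phi_\infty$ and its derivatives are jointly continuous in $(z,C)$. If $C\succ0$ and $z<0$, then $A\succeq(\varepsilon-1)\lambda_{\min}(G)I_q$, so
$$
\phi_\infty(z)\ge q+q\log\{(\varepsilon-1)\lambda_{\min}(G)\}+z.
$$
Together with (11), this shows that $\phi_\infty(z)\to\infty$ as $z\to\pm\infty$ whenever $C\succ0$.

For $q\ge3$ and $0<\kappa<1$, let
$$
C_\kappa=(1-\kappa)\sigma\sigma^T+\kappa(I_q+J)/2\succ0,
$$
with $\sigma$ as in Lemma 5.

*Part 1.* By Lemma 5 and continuity, $\phi_\infty''(z_0)<0$ at $C_\kappa$ for small $\kappa$. Laplace's method gives $\phi_m\to\phi_\infty$ pointwise. A strict violation of convexity at three points of $[z_0,\infty)$ therefore persists for large $m$.

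*Part 2.* For $q=2$ the model contains every positive definite matrix, and its only stationary point is $\Sigma=S$. For $q=3$, every stationary point of $\phi_\infty$ has $\phi_\infty''>0$. This follows from Lemma 6 when $z<0$, and from (5), (6) and $\omega<1$ when $z\ge0$. A smooth function on $\mathbb R$ with this property has at most one stationary point, and we showed that a minimizer exists.

*Part 3.* Let $q\ge4$. At $C=\sigma\sigma^T$, Lemma 5 provides $z_1>0>z_2$ with
$$
\phi_\infty'(z_1)>0,\qquad\phi_\infty(z_2)<\min_{0\le z\le z_1}\phi_\infty(z).
$$
Both inequalities persist at $C_\kappa$ for small $\kappa$. There $\bar r=(1-\kappa)(1-4/q)+\kappa/2>0$, so $\phi_\infty'(0)<0$.

Thus $\phi_\infty$ has a local minimizer in $(0,z_1)$. By convexity, this point minimizes $\phi_\infty$ on $[0,\infty)$. The value at $z_2$ is smaller, so every global minimizer is negative. Each local minimizer $z$ of $\phi_\infty$ gives the local minimizer $(u(z),z)$ of $f$. All the inequalities used are strict, so they hold on an open set of matrices $S$. ∎
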